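# Stopping with expectation constraints: a short proof that 3 points suffice

Claude

*Autonomous unpublished manuscript*

Ankirchner, Kazi-Tani, Klein and Kruse showed that, when a regular one-dimensional diffusion is stopped under a bound on the mean stopping time, the optimal value is unchanged if the stopped process may take at most 3 values. Accessible endpoints are assumed to be absorbing, and the payoff is a Borel function with a lower growth bound. We give a short proof under the same assumptions. It uses neither the characterization of embeddable laws nor extreme points of sets of measures. The main step applies Fatou's lemma to a convex function minus one of its chords.

## Introduction

Let $Y$ be a regular diffusion on an interval, absorbed at any endpoint it can reach. Given $T\ge 0$ and a Borel payoff $f$ satisfying the lower bound (A) of Section 1, consider the problem

$$\text{maximize } E[f(Y_\tau)] \quad\text{over all stopping times } \tau \text{ with } E[\tau]\le T. \tag{0.1}$$

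Ankirchner, Kazi-Tani, Klein and Kruse [1] proved that the value of (0.1) can be approached by rules made of three consecutive exit times, under which $Y_\tau$ takes at most 3 values. They also showed that 2 values are not always enough.

Their proof rests on two substantial results. One is Hobson's description [8] of the laws that can be embedded in $Y$ in integrable time. Its proof in [8] uses Root-type barriers, compactness of the space of barriers and approximation of the target law. The other is Winkler's theory [13] of extreme points of moment sets, which [1] applies separately to centered and non-centered laws.

This article proves the theorem without either result. Put $Y$ in natural scale and let $q$ be a convex function whose second derivative is the speed measure. Everything hinges on the inequality

$$E[\tau]\ \ge\ E[\tau_z]+E[q(Y_\tau)]-q(z),\qquad z=E[Y_\tau], \tag{0.2}$$

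where $\tau$ is any integrable stopping time and $\tau_z$ is the hitting time of $z$. The right-hand side depends on only two moments of $Y_\tau$. These can be matched by a law with 3 atoms without lowering the payoff. Three consecutive exit times produce this law, and their mean total duration is exactly the right-hand side of (0.2).

Inequality (0.2) is a form of Hobson's lower bound, and what we add is a direct proof of it. For $z=y$, the starting point, it is a well-known consequence of Fatou's lemma (see [8, Lemma 1] and [1, Remark 1.2]). The difficulty is that $Y$ may be a strict local martingale, so that $z\ne y$ can occur. We observe that the same Fatou argument covers this case once a chord with one end at $z$ is subtracted from $q$. Apart from basic integration theory, the whole proof then needs only the strong Markov property, the formulas defining scale and speed, and separation of convex sets in $\mathbb R^3$.

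The other two steps are classical, and we include their proofs. The reduction to finitely many atoms is the argument of Richter [12] (see also [3]), followed by Carathéodory's elimination step. The exit time construction is that of Chacon and Walsh [5], preceded by a wait for the mean, as in [8] and [1]. The use of chords has a relative in the work of Lovász and Winkler [10], who bound the mean length of a stopping rule for a finite Markov chain by differences of hitting times. Expectation constraints have also been studied by other methods. Kennedy [9] uses Lagrange multipliers in discrete time, the articles [2] and [4] develop dynamic programming, and Christensen, Klein and Schultz [6] study time-consistent equilibria.

Section 1 fixes the setting and states the theorem, and Section 2 proves it. Section 3 deduces the formulation in terms of measures, and Section 4 removes the assumption of natural scale. A short computation with the Green function is left to the appendix. Statement numbers in [1] and [8], and our descriptions of their proofs, refer to the preprint versions listed in the references.

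## 1. Stopping in three steps

We work in the setting of [1]. Let $J\subseteq\mathbb R$ be an interval with interior $I=(l,r)$, where $-\infty\le l<r\le\infty$. Let $Y$ be the coordinate process on $C([0,\infty),J)$, and let $(P^x)_{x\in J}$ make it a regular diffusion in natural scale. Stopping times refer to the universally completed right-continuous filtration $(\mathcal F_t)$ of $Y$, for which the strong Markov property holds. Endpoints that belong to $J$ are absorbing. Write

$$\tau_a=\inf\{t\ge0: Y_t=a\},\qquad \tau_{a,b}=\inf\{t\ge 0: Y_t\notin(a,b)\}.$$

Let $m$ be the speed measure, normalized to be $2\,dx$ for Brownian motion. It gives positive finite mass to every nondegenerate compact subinterval of $I$. For $a<b$ in $J$ and $x\in[a,b]$, the time $\tau_{a,b}$ is $P^x$-integrable and

$$E^x[Y_{\tau_{a,b}}]=x,\qquad E^x[\tau_{a,b}]=\int_{(a,b)}\frac{(x\wedge u-a)(b-x\vee u)}{b-a}\,m(du). \tag{1.1}$$

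These are the defining properties of natural scale and of $m$; see [11, Chapter VII, Propositions 3.1 and 3.2, Theorem 3.6].

For $y\in I$ define

$$q_y(x)=\tfrac12 m(\{y\})|x-y|+\int_y^x m((y,u))\,du,\qquad x\in J, \tag{1.2}$$

where $m((y,u))$ means $-m((u,y))$ if $u<y$. This function is convex and nonnegative, and it vanishes only at $y$. It lets us rewrite the second formula in (1.1) in the following standard form, which is verified in the appendix.

**Lemma 1.1.** *The function $q_y$ is finite on $J$. For $a<b$ in $J$, let $L_{a,b}$ be the affine function that agrees with $q_y$ at $a$ and $b$. Then*

$$E^x[\tau_{a,b}]=L_{a,b}(x)-q_y(x)=E^x[q_y(Y_{\tau_{a,b}})]-q_y(x),\qquad x\in[a,b]. \tag{1.3}$$

The payoff $f:J\to\mathbb R$ is Borel measurable and satisfies the condition imposed in [1].

**Assumption (A).** For each $y\in I$ there is a constant $C(y)\ge0$ with $f\ge -C(y)(1+q_y)$ on $J$.

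Let $\mathcal T(T,y)$ consist of the stopping times with $E^y[\tau]\le T$, and put

$$v(T,y)=\sup_{\tau\in\mathcal T(T,y)}E^y[f(Y_\tau)].$$

By (A) and Lemma 2.1 below, these expectations exist in $(-\infty,\infty]$.

Every probability measure on $J$ that is carried by at most 3 points can be written as

$$\nu=p_1\delta_a+p_2\delta_c+p_3\delta_d,\qquad a\le c\le d \text{ in } J,\quad p_1,p_2,p_3>0,$$

with points repeated if necessary. Given such a representation, let $\bar\nu$ be the mean of $\nu$, let $b=(p_2c+p_3d)/(1-p_1)$, and set

$$\sigma'=\inf\{t\ge\tau_{\bar\nu}:Y_t\notin(a,b)\},\qquad \sigma_\nu=\inf\{t\ge\sigma':Y_t\notin(c,d)\}. \tag{1.4}$$

Thus $\sigma_\nu$ waits for $Y$ to hit $\bar\nu$, then to leave $(a,b)$, and then to leave $(c,d)$. Let $\mathcal T_3(T,y)$ be the set of all such times that belong to $\mathcal T(T,y)$.

**Theorem 1.2.** *Suppose that (A) holds. For all $T\ge0$ and $y\in J$,*

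$$v(T,y)=\sup_{\sigma\in\mathcal T_3(T,y)}E^y[f(Y_\sigma)]. \tag{1.5}$$

*Moreover, if $\tau\in\mathcal T(T,y)$ and $E^y[f(Y_\tau)]<\infty$, then some $\sigma\in\mathcal T_3(T,y)$ satisfies $E^y[\sigma]\le E^y[\tau]$ and $E^y[f(Y_\sigma)]\ge E^y[f(Y_\tau)]$.*

**Remark 1.3.** Identity (1.5) is Theorem 1.4 of [1], and it includes the case $v(T,y)=\infty$. The class $\mathcal T_3$ of [1] formally also allows zero weights and points outside $J$. It lies between our class and $\mathcal T(T,y)$, so (1.5) holds for it as well.

## 2. Optimal stopping by matching two moments

If $y$ is an absorbing endpoint, Theorem 1.2 holds with $\sigma=0$. We therefore fix $y\in I$ and write $E=E^y$ and $q=q_y$. We begin with inequality (0.2).

**Lemma 2.1.** *Let $\tau$ be a stopping time with $E[\tau]<\infty$. Then $Y_\tau$ and $q(Y_\tau)$ are integrable, and $z=E[Y_\tau]\in J$ satisfies*

$$E[\tau_z]+E[q(Y_\tau)]-q(z)\le E[\tau]. \tag{2.1}$$

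*Furthermore, $z<y$ forces $r=\infty$, and $z>y$ forces $l=-\infty$.*

*Proof.* Call $\lambda\in\mathbb R$ *admissible* if $h(x)=q(x)+\lambda(y-x)$ is bounded below on $J$. We first show that

$$E[q(Y_\tau)+\lambda(y-Y_\tau)]\le E[\tau]\qquad\text{for every admissible }\lambda. \tag{2.2}$$

Choose increasing intervals $[a_n,b_n]$ with $a_n<y<b_n$ and union $J$, and let $\rho_n=\tau_{a_n,b_n}$. By (1.1) and (1.3), $h(x)=E^x[h(Y_{\rho_n})-\rho_n]$ on $[a_n,b_n]$. The strong Markov property at $\tau\wedge\rho_n$ therefore gives

$$E[h(Y_{\tau\wedge\rho_n})-\tau\wedge\rho_n]=E[h(Y_{\rho_n})-\rho_n]=h(y)=0 .$$

Almost surely the path has compact range in $J$ on $[0,\tau]$. For large $n$ this range can contain $a_n$ or $b_n$ only if that point is an absorbing endpoint. Hence $Y_{\tau\wedge\rho_n}=Y_\tau$ for large $n$, and Fatou's lemma yields (2.2).

The choice $\lambda=0$ gives $E[q(Y_\tau)]\le E[\tau]$. Since $q$ is convex, nonnegative and zero only at $y$, we have $|x|\le K(1+q(x))$ on $J$ for some $K$. So $z$ exists and lies in the interval $J$. If $z=y$, then (2.1) is already proved.

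By symmetry it remains to treat $z<y$. If $r$ were finite, every $\lambda>0$ would be admissible, and (2.2) would fail for large $\lambda$. Thus $r=\infty$.

Take $b>y$ and let $\lambda$ be the slope of the chord $L_{z,b}$. Then $h$ differs by a constant from $q-L_{z,b}$, which is bounded on $[z,b]$ and, by convexity, nonnegative elsewhere. So $\lambda$ is admissible. By (1.3),

$$\lambda(y-z)=L_{z,b}(y)-q(z)=E[\tau_{z,b}]-q(z),$$

and (2.2) becomes

$$E[\tau_{z,b}]+E[q(Y_\tau)]-q(z)\le E[\tau].$$

As $b\to\infty$, continuity of the paths gives $\tau_{z,b}\uparrow\tau_z$, and (2.1) follows by monotone convergence. $\square$

Next we replace the law of $Y_\tau$ by one with at most 3 atoms.

**Lemma 2.2.** *Let $X$ be a $J$-valued random variable and $g:J\to\mathbb R$ a Borel function such that $X$, $q(X)$ and $g(X)$ are integrable. There is a probability measure $\nu$, carried by at most 3 points of $J$, with*

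$$\bar\nu=E[X],\qquad \int q\,d\nu=E[q(X)],\qquad \int g\,d\nu\ge E[g(X)]. \tag{2.3}$$

*Proof.* If an integrable random vector $V$ lies almost surely in a set $S\subseteq\mathbb R^k$, then $E[V]$ lies in the convex hull of $S$. This follows by induction on $k$, the case $k=0$ being trivial. Indeed, otherwise separation gives a linear form $\varphi\ne0$ with $\varphi(w-E[V])\ge0$ for all $w\in S$. The variable $\varphi(V-E[V])$ is nonnegative with mean zero, so $V$ lies almost surely in a hyperplane. The induction hypothesis, applied to the part of $S$ in that hyperplane, gives a contradiction.

Taking $V=(X,q(X),g(X))$ and $S=\{(x,q(x),g(x)):x\in J\}$, we obtain a finitely supported probability measure satisfying (2.3). Let $\nu$ be one with the fewest atoms.

If $\nu$ has more than 3 atoms, they carry a signed measure $\eta\ne0$ solving the three linear equations

$$\int 1\,d\eta=\int x\,\eta(dx)=\int q\,d\eta=0 .$$

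Changing the sign of $\eta$ if necessary, we may assume $\int g\,d\eta\ge0$. Since $\eta$ has a negative weight, there is a largest $t>0$ with $\nu+t\eta\ge0$. This probability measure satisfies (2.3) and has fewer atoms than $\nu$, a contradiction. $\square$

Finally, the rules (1.4) attain equality in (2.1).

**Lemma 2.3.** *Let $\nu$ be a probability measure carried by at most 3 points of $J$, with $E[\tau_{\bar\nu}]<\infty$. Then $Y_{\sigma_\nu}$ has law $\nu$, and*

$$E[\sigma_\nu]=E[\tau_{\bar\nu}]+\int q\,d\nu-q(\bar\nu). \tag{2.4}$$

*Proof.* We use the strong Markov property at $\tau_{\bar\nu}$ and at $\sigma'$. By (1.1), exiting an interval preserves the mean. Since $\bar\nu=p_1a+(1-p_1)b$, the law of $Y_{\sigma'}$ is $p_1\delta_a+(1-p_1)\delta_b$. The last step leaves the mass at $a\notin(c,d)$ in place and turns $(1-p_1)\delta_b$ into $p_2\delta_c+p_3\delta_d$.

By (1.3), the mean duration of each of the last two steps equals the mean increment of $q(Y)$ during that step. This is trivially true also for a step that starts outside its open interval and so takes no time. Adding the two increments gives (2.4). $\square$

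*Proof of Theorem 1.2.* Let $\tau\in\mathcal T(T,y)$ and $z=E[Y_\tau]$. Let $g\le f$ be a real-valued Borel function with $g(Y_\tau)$ integrable. By Lemma 2.1, $E[\tau_z]<\infty$ and Lemma 2.2 applies to $X=Y_\tau$. For the resulting $\nu$, (2.4), (2.3) and (2.1) give

$$E[\sigma_\nu]=E[\tau_z]+E[q(Y_\tau)]-q(z)\le E[\tau]\le T.$$

Hence $\sigma_\nu\in\mathcal T_3(T,y)$, and

$$E[f(Y_{\sigma_\nu})]\ge\int g\,d\nu\ge E[g(Y_\tau)].$$

By (A), the negative part of $f(Y_\tau)$ is integrable. If $E[f(Y_\tau)]<\infty$, we may take $g=f$, which proves the second assertion. In any case we may take $g=f\wedge N$. Letting $N\to\infty$ shows that the right-hand side of (1.5) is at least $E[f(Y_\tau)]$. Since $\mathcal T_3(T,y)\subseteq\mathcal T(T,y)$, this proves (1.5). $\square$

## 3. Measures and optimizers

In [1] the result is also stated as an optimization over an explicit set of measures. The same lemmas give this form. For $y\in I$ put $H(y,y)=0$ and

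$$H(y,z)=\begin{cases}(y-z)\big(m((y,r))+\frac12m(\{y\})\big),& z<y,\\[2pt] (z-y)\big(m((l,y))+\frac12m(\{y\})\big),& z>y.\end{cases}$$

Let $\mathcal A(T,y)$ be the set of probability measures $\mu$ on $J$ with finite first moment whose mean $\bar\mu$ satisfies:

1. $\bar\mu\ge y$ if $r<\infty$, and $\bar\mu\le y$ if $l>-\infty$;
2. $\int q_y\,d\mu+H(y,\bar\mu)\le T$.

Let $\mathcal A_3(T,y)$ consist of those members that are carried by at most 3 points.

**Corollary 3.1** ([1, (2.1) and Theorem 2.5])**.** *Under (A), for $T\ge0$ and $y\in I$,*

$$v(T,y)=\sup_{\mu\in\mathcal A(T,y)}\int f\,d\mu=\sup_{\mu\in\mathcal A_3(T,y)}\int f\,d\mu .$$

*Proof.* Let $z\in J$ with $z<y$, and suppose $r=\infty$. By (1.3) and (1.2),

$$E[\tau_z]-q(z)=\lim_{b\to\infty}(y-z)\frac{q(b)-q(z)}{b-z}=H(y,z),$$

where both sides may be infinite. The case $z>y$, $l=-\infty$ is symmetric, and the case $z=y$ is trivial. So, given condition 1, condition 2 reads

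$$E[\tau_{\bar\mu}]+\int q\,d\mu-q(\bar\mu)\le T.$$

Lemma 2.1 now shows that $v(T,y)$ is at most the first supremum. Lemma 2.2, with $g=f\wedge N$ and $N\to\infty$, shows that the first supremum is at most the second. Lemma 2.3 shows that the second is at most $v(T,y)$. $\square$

**Remark 3.2.** An optimal stopping time need not exist [1, Example 3.1]. If one exists and $v(T,y)<\infty$, the second assertion of Theorem 1.2 provides one in $\mathcal T_3(T,y)$. No continuity of $f$ is needed for this.

## 4. Diffusions in arbitrary scale

We use the usual change of scale, as in [7] and [1, Section 4]. Let $Y$ be a regular diffusion with scale function $s$, again absorbed at accessible endpoints. Then $Z=s(Y)$ is a diffusion in natural scale on $s(J)$, with the same stopping times as $Y$.

Suppose that $f\circ s^{-1}$ satisfies (A) for $Z$. Theorem 1.2 and Corollary 3.1 then apply to $Z$ and $f\circ s^{-1}$. Since $s$ is continuous and strictly increasing, it preserves the number of atoms and maps intervals to intervals. Hence Theorem 1.2 holds for $Y$, with the points $\bar\nu$ and $b$ in (1.4) replaced by

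$$s^{-1}\Big(\int s\,d\nu\Big)\qquad\text{and}\qquad s^{-1}\Big(\frac{p_2s(c)+p_3s(d)}{1-p_1}\Big).$$

Likewise, for $y\in I$, the value $v(T,y)$ is the supremum of $\int f\,d\mu$ over those $\mu$ whose image under $s$ lies in the set $\mathcal A_3(T,s(y))$ formed for $Z$. This is Theorem 4.1 of [1].

## A. Proof of the exit time formula

*Proof of Lemma 1.1.* For $u\in I$, let $k(x,u)$ be $(x-u)^+$ if $u>y$, $(u-x)^+$ if $u<y$, and $\frac12|x-y|$ if $u=y$. By Tonelli's theorem, $q_y(x)=\int_I k(x,u)\,m(du)$.

The function $k(\cdot,u)$ is affine on each side of $u$, and its slope jumps by $1$ at $u$. Hence, for $a<x<b$ in $J$,

$$\frac{b-x}{b-a}\,k(a,u)+\frac{x-a}{b-a}\,k(b,u)=k(x,u)+\mathbf 1_{(a,b)}(u)\,\frac{(x\wedge u-a)(b-x\vee u)}{b-a},$$

because both sides are affine in $x$ on $[a,b]$ and agree at $a$ and $b$. All terms are nonnegative. Integrating against $m$ and using (1.1) gives

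$$\frac{b-x}{b-a}\,q_y(a)+\frac{x-a}{b-a}\,q_y(b)=q_y(x)+E^x[\tau_{a,b}].$$

For $x=y$ the right-hand side is finite. As $a<y<b$ are arbitrary in $J$, the function $q_y$ is finite on $J$. The left-hand side is $L_{a,b}(x)$, which equals $E^x[q_y(Y_{\tau_{a,b}})]$ by the first formula in (1.1). For $x\in\{a,b\}$ all three expressions in (1.3) vanish. $\square$
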